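# Automatic kernel choice in collaborative filtering: an oracle inequality over all movie kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oracle knows the distribution of all ratings, picks the best kernel on movies, and predicts each customer's ratings linearly from about $d$ of them. We give a polynomial-time algorithm that sees no attributes and matches the oracle's squared-error risk within a factor $1+O(\epsilon)$, movie by movie. The comparison leaves out a fraction $\delta$ of the movies and of the customers, and the oracle's ratings carry extra noise of arbitrarily small variance $\rho$. For fixed $\epsilon$ and $\delta$, with $n_1$ movies and $n_2$ customers, the algorithm needs $d(n_1+n_2)$ independent, uniformly sampled ratings, up to factors polylogarithmic in $n_1+n_2$ and $1/\rho$. The ratings are only assumed to have bounded second moments. Their rank, coherence and noise variances are otherwise arbitrary. The proof rests on a comparison principle for the weights of the Dirac kernels.

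## 1. Collaborative filtering with an unknown kernel

### The problem

- There are $n_1$ movies and $n_2$ customers. A few random ratings are observed, and the others must be predicted.
- Abernethy, Bach, Evgeniou and Vert (2009) describe each side by a kernel, which mixes an attribute kernel with a Dirac kernel. They then fit an operator under a spectral penalty.
- They leave open the statistical analysis of this approach, and they list the automatic choice of the kernel as future work.
- **Goal:** predict as well as the best kernel on movies, without being given attributes or a list of candidate kernels.

### A second example

In drug design, the affinities of one family of proteins may obey precise linear relations while most other proteins look like noise. A suitable kernel isolates that family and predicts it accurately. A bound on the average error says nothing about the family, so we want a separate guarantee for each row.

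### Existing strategies

- **Spectral penalties.** The trace norm is a way of learning a kernel (Argyriou et al., 2008). Its general risk bounds are averaged over the matrix and have additive errors that decay polynomially in the sample size (Srebro and Shraibman, 2005; Foygel et al., 2011; Pontil and Maurer, 2013).
- **Exact completion.** High accuracy is possible when the whole matrix has low rank and is incoherent (Candès and Recht, 2009; Chen, 2015). The optimal sample size is now known (Yan et al., 2026), and a small fraction of outlying columns can be tolerated (Chen et al., 2016).
- **Reweighting.** Chen et al. (2015) show that suitable row and column weights can compensate for coherence. Wang et al. (2014) estimate such weights for low-rank matrices, with a sample size polynomial in the condition number.
- **Partial completion.** Kelner et al. (2023) recover an unspecified 99% of the rows and columns of any rank-$r$ matrix from almost the optimal number of entries. Their error is governed by the Frobenius norm of the whole perturbation. This is the closest earlier result.

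### Contributions

- **A risk bound for every movie and every customer** (Theorem 1). A single run competes with all self-consistent risk bounds for kernel ridge regression above a chosen resolution. Errors involving hard-to-predict partners are discounted, and the discount cannot be dropped (Proposition 2).
- **An oracle inequality against the best movie kernel** (Theorem 2), outside a fraction $\delta$ of each side. It is multiplicative, its leading constant is close to 1, and the sample size is polylogarithmic in the precision.
- **Completion inside a matrix of any rank** (Corollary 2). In the noiseless case, every low-rank incoherent group of rows is recovered on most columns, whatever the other rows are.

To our knowledge, the earlier high-accuracy guarantees from so few ratings all restrict the whole matrix, or all but a small part of it.

## 2. The idea

### Basic facts

- If $M$ is the matrix of mean ratings, the best movie kernel is $MM^\top$ plus a diagonal matrix.
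- This kernel cannot be estimated precisely from few ratings. Unpredictable movies create sampling noise that hides the fine structure of the predictable ones.

### A reformulation

- Give movie $i$ its own Dirac coefficient $a_i^{-2}$, and customer $j$ its own coefficient $b_j^{-2}$.
- Double the resolution at each round. Lower the weight of any movie or customer that cannot be followed at the new resolution.

### A comparison principle

Fix any set of weights under which the movies predict one another. A movie whose weight is about to fall below its reference value is still well predicted, because all the other movies are above theirs. So it is never lowered past that value. The algorithm does not know the reference weights, and the argument applies to all of them at once.

## 3. Leverage scores

We write $W_i$ for row $i$ of $W$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For an orthogonal projection $P$, put $P^\perp=I-P$. Throughout, $n=n_1+n_2$, and $C$ denotes a sufficiently large absolute constant.

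### Classical results

For any row vector $y$,
$$y(I+W^\top W)^{-1}y^\top=\min_\xi\big\{|\xi|^2+|y-\xi^\top W|^2\big\}=\max_{z\ne0}\frac{(yz)^2}{|z|^2+|Wz|^2}.\tag{1}$$
The value at $y=W_i$ is the **ridge leverage score** $\ell_i(W)$ (Bach, 2013; Alaoui and Mahoney, 2015). It is also the $i$-th diagonal entry of $WW^\top(I+WW^\top)^{-1}$.

**Lemma 1.**

- (a) If $\|B\|\le1$, then $\ell_i(WB)\le\ell_i(W)$.
- (b) If $0\le A'\le A$ are diagonal and $a_i'>0$, then $\ell_i(AW)\le(a_i/a_i')^2\,\ell_i(A'W)$.
- (c) $\sqrt{\ell_i(W+E)}\le(1+\|E\|)\sqrt{\ell_i(W)}+|E_i|$.
- (d) If $Q$ is an orthogonal projection, then $|W_iQ|^2\le\ell_i(W)(1+\|WQ\|^2)$.
- (e) $\sum_i\ell_i(W)=\sum_j\ell_j(W^\top)$. If $P$ projects onto the left singular vectors with singular value above $\lambda\in(0,1]$, then $P_{ii}\le2\ell_i(W)/\lambda^2$.

**Proof.** Part (a) follows from the minimum in (1). Part (b) holds because $(I+W^\top A^2W)^{-1}$ decreases as $A$ increases. For (c), combine the maximum in (1) with
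$$\sqrt{|z|^2+|Wz|^2}\le\sqrt{|z|^2+|(W+E)z|^2}+\|E\|\,|z|.$$
For (d), restrict that maximum to the range of $Q$. Part (e) is read off the singular value decomposition. □

**Matrix Bernstein inequality** (Tropp, 2012). Let $X_u$ be independent random matrices with at most $n$ rows and columns. Suppose $\|X_u\|\le\mathsf R$, and that $\sum_u\mathbb EX_uX_u^\top$ and $\sum_u\mathbb EX_u^\top X_u$ have norm at most $\mathsf V$. Then, with probability at least $1-2ne^{-x}$,
$$\Big\|\sum_u(X_u-\mathbb EX_u)\Big\|\le2\sqrt{\mathsf Vx}+2\mathsf Rx.\tag{2}$$

## 4. Learning against all kernels

### Setting

- **Ratings.** The rating $t_{ij}$ is a real random variable with mean $M_{ij}$, variance $\sigma_{ij}^2$, and $\mathbb Et_{ij}^2\le1$. It may be deterministic.
- **Training set.** We observe $N$ independent triples $(i,j,t)$. The pair is drawn from a known distribution $\pi$, and $t$ is a draw of $t_{ij}$.
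- **Risk.** The risk of a matrix $Z$ at a pair is $L_{ij}(Z)=\sigma_{ij}^2+(M_{ij}-Z_{ij})^2$.
- **Budgets.** We fix positive numbers $\alpha_i$ and $\beta_j$. Up to logarithms, $\alpha_i$ is the rate at which a competing method sees movie $i$.

### Risk profiles

A vector $e\in(0,\infty]^{n_1}$ is a **movie profile** if, for every $i$,
$$\sum_j\sigma_{ij}^2+M_iH^{-1}M_i^\top\le e_i,\qquad\text{where}\quad H=I+\sum_l\frac{\alpha_l}{e_l}M_l^\top M_l.\tag{3}$$
A **customer profile** $f$ is defined in the same way from $M^\top$ and $\beta$.

Setting $e_l=\infty$ ignores movie $l$, so a profile may concern only a small part of the matrix. Equations like (3) appear as approximations to Gaussian process learning curves (Malzahn and Opper, 2005).

### Questions

- **Theory.** Does a profile describe a risk that some kernel attains? Does the best kernel yield a profile? Sections 5 and 8 address these two directions.
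- **Practice.** Can one algorithm attain all profiles without knowing $M$? Sections 6 and 7 address this.

## 5. A classical risk bound

**Proposition 1.** Let $e$ be a movie profile, with all $\alpha_l\le1$. Let $S$ contain each movie with $e_l<\infty$ independently with probability $q_l=\min(1,C\alpha_l\log n)$. Each customer runs kernel ridge regression on independent ratings of the movies in $S$, with kernel $MM^\top$ and ridge $\operatorname{diag}(e)$. With probability at least $1-1/n$, the risk on each movie $i$, summed over customers, is at most $2e_i$.

**Proof.** Apply (2) to the matrices $1_{l\in S}\frac{\alpha_l}{q_le_l}H^{-1/2}M_l^\top M_lH^{-1/2}$ with $q_l<1$. By (3), we may take $\mathsf R=\mathsf V=1/(C\log n)$. Since $\alpha_l\le q_l$, this gives
$$I+\sum_{l\in S}M_l^\top M_l/e_l\succeq H/2.$$
The regression coefficients minimize $|M_i-\sum_{l\in S}\xi_lM_l|^2+\sum_{l\in S}e_l\xi_l^2$. By (1), the minimum is at most $2M_iH^{-1}M_i^\top$. As $e_l\ge\sum_j\sigma_{lj}^2$, the summed risk is at most this minimum plus $\sum_j\sigma_{ij}^2$. □

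This method needs to know $MM^\top$. The next one does not.

## 6. An algorithm that chooses the kernels

### Parameters

The inputs are the budgets, a resolution $\theta>0$, an accuracy $\epsilon\in(0,1]$, and a number of rounds $T$. Put
$$\lambda=\sqrt\epsilon/4,\qquad\eta=\epsilon\lambda/15000.$$
Split the data into $4T$ batches of size $m=\lfloor N/4T\rfloor$. Write $A=\operatorname{diag}(a)$ and $B=\operatorname{diag}(b)$ for the current weights, and $[x]_h$ for $x$ clipped to $[-h,h]$.

Start from $Z=0$, $a_i=b_j=1$ and $s=2^{-T}/\theta$.

### One round

Each round uses four new batches.

**Step 1: weights from residuals.** Double $s$. At the current weights, define
$$\psi_{ij}(t)=\min\big\{s^2a_i^2b_j^2(t-Z_{ij})^2,\ \alpha_i\beta_j/\eta^2\big\}.$$
The empirical energy of movie $i$ is the sum of $\psi_{ij}(t)/(m\pi_{ij})$ over its ratings in the first batch. Halve each $a_i$ until this energy is at most $64\alpha_i$. Then treat the customers in the same way, using the second batch and the thresholds $64\beta_j$.

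**Step 2: a spectral pilot.** Freeze $h_{ij}=\sqrt{\alpha_i\beta_j}/(\eta sa_ib_j)$. With $\mathbf 1_{ij}$ the matrix units, form
$$Y=Z+\sum_{(i,j,t)}\frac{[t-Z_{ij}]_{h_{ij}}}{m\pi_{ij}}\,\mathbf 1_{ij}$$
from the third batch. Form $Y'$ in the same way from the fourth. Choose $Z'$ to minimize the trace norm of $D=sA(Z'-Z)B$ subject to
$$\|sA(Z'-Y)B\|\le\eta,\qquad|D_i|^2\le128\alpha_i,\qquad|(D^\top)_j|^2\le128\beta_j\quad\text{for all }i,j.\tag{4}$$

**Step 3: weights from leverage.** While some movie has $\ell_i(sAZ'B)>1200\alpha_i$, halve $a_i$. Then, while some customer has $\ell_j((sAZ'B)^\top)>1200\beta_j$, halve $b_j$.

**Step 4: refit.** Let $P$ and $Q$ project onto the left and right singular vectors of $sAZ'B$ with singular value above $\lambda$. Define the new $Z$ by
$$AZB=AY'B-P^\perp AY'B\,Q^\perp.$$

After $T$ rounds, return $\hat M=Z$ and the weights $a,b$.

### Origins of the steps

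The matrices $A^{-1}PA^{-1}$ and $B^{-1}QB^{-1}$ play the role of learned attribute kernels, while $A^{-2}$ and $B^{-2}$ are learned Dirac kernels. Each ingredient has a precedent:

- Lowering the weights of high-leverage rows is due to Cohen et al. (2015).
- Filtering rows with large residuals, while tolerating a sparse set of large entries, is used by Kelner et al. (2023).
- Tangent-space corrections on fresh batches come from Gross (2011), and their analysis in row norms from Chen (2015).
- Clipping is a standard treatment of heavy tails (Fan et al., 2021).

The new element is the comparison principle that links them.

## 7. A generalized risk bound

**Theorem 1.** In the setting of Section 4, let $T\ge1$. Suppose that, for all $i,j$,
$$4^T\theta^2\ge\max\Big(\frac{n_2}{\alpha_i},\frac{n_1}{\beta_j}\Big),\qquad N\pi_{ij}\ge C\epsilon^{-3}\,T\log(nT)\,(\alpha_i+\beta_j).$$
With probability at least $1-1/n$, the following statements all hold.

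1. For every movie profile $e$ such that $e_l\ge\alpha_l\theta^2$ for all $l$, and for every movie $i$,
$$a_i^2\ge\frac{\alpha_i\theta^2}{e_i},\qquad\sum_jb_j^2\,L_{ij}(\hat M)\le(1+\epsilon)\,e_i.$$
2. For every customer profile $f$ such that $f_l\ge\beta_l\theta^2$ for all $l$, and for every customer $j$,
$$b_j^2\ge\frac{\beta_j\theta^2}{f_j},\qquad\sum_ia_i^2\,L_{ij}(\hat M)\le(1+\epsilon)\,f_j.$$
3. The discounted customers satisfy $\sum_{j:\,b_j<1}\beta_j\le8T\sum_i\alpha_i$.
4. No weight is halved more than $T$ times.

The algorithm therefore solves $T$ semidefinite programs and computes $O(nT)$ singular value decompositions. The proof uses only the feasibility of $Z'$, and it leaves room to violate (4) by 1%.

### Proof

Set $\Lambda=C'\eta^{-2}\log(nT)$, with $C'$ a large absolute constant. For $C$ large enough,
$$m\pi_{ij}\ge\Lambda(\alpha_i+\beta_j).$$
Weights never increase. Hence a bound on the operator norm, or on a row or column norm, of a weighted matrix remains true for the rest of the round.

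**(i) A good event.** In this part, each statement is conditional on the earlier batches, and no profile is involved.

Consider movie $i$ in Step 1, with a fixed value of $a_i$. Its empirical energy is a sum of independent terms in $[0,\alpha_i/(\eta^2\Lambda)]$, with mean $\sum_j\mathbb E\psi_{ij}$. Both quantities are nondecreasing in $a_i$ and tend to zero with it.

Apply Chernoff's bound at two of the dyadic candidates for $a_i$:

- the largest candidate whose mean energy is at most $32\alpha_i$;
- the smallest candidate whose mean energy exceeds $128\alpha_i$, if there is one.

Except with probability $2e^{-\eta^2\Lambda}$, the empirical energy is at most $64\alpha_i$ at the first candidate and above $64\alpha_i$ at the second. Thus $a_i$ is halved only when its mean energy exceeds $32\alpha_i$, and its final mean energy is at most $128\alpha_i$. The same holds for customers. At the end of Step 1,
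$$\sum_j\mathbb E\psi_{ij}\le128\alpha_i,\qquad\sum_i\mathbb E\psi_{ij}\le128\beta_j.\tag{5}$$

Define $\bar M_{ij}=Z_{ij}+\mathbb E[t_{ij}-Z_{ij}]_{h_{ij}}$. This is the mean of both $Y$ and $Y'$. Each summand of $sA(Y-Z)B$ has norm at most
$$\frac{\sqrt{\alpha_i\beta_j}}{\eta m\pi_{ij}}\le\frac1{\eta\Lambda}.$$
The two variance matrices in (2) are diagonal, and by (5) their entries are at most $128/\Lambda$. Taking $x=6\log(nT)$ and $C'$ large gives
$$\|sA(Y-\bar M)B\|\le\eta,\qquad\|sA(Y'-\bar M)B\|\le\eta.\tag{6}$$
By (5) and (6), the choice $Z'=\bar M$ satisfies (4). So the pilot exists, and
$$\|sA(Z'-\bar M)B\|\le2\eta.\tag{7}$$

Step 3 terminates because $\ell_i(W)\le|W_i|^2$. By Lemma 1(a), halving customer weights does not raise movie leverage. Lemma 1(e) then gives
$$\sqrt{P_{ii}}\le49\sqrt{\alpha_i}/\lambda,\qquad\sqrt{Q_{jj}}\le49\sqrt{\beta_j}/\lambda.\tag{8}$$

Let $\Xi=sA(Y'-\bar M)B$, with the weights obtained after Step 3. These weights, $P$ and $Q$ do not depend on the fourth batch. The row $\Xi_iQ$ is therefore a centered sum of independent vectors. By (5) and (8), inequality (2) applies with
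$$\mathsf R=\frac{49\sqrt{\alpha_i}}\lambda\cdot\frac1{\eta\Lambda},\qquad\mathsf V=\frac{49^2\alpha_i}{\lambda^2}\cdot\frac{128}\Lambda.$$
Together with the transposed argument, this yields
$$|\Xi_iQ|\le49\eta\sqrt{\alpha_i}/\lambda,\qquad|(\Xi^\top)_jP|\le49\eta\sqrt{\beta_j}/\lambda.\tag{9}$$

We have used at most $4n$ events per round, each failing with probability at most $2n(nT)^{-6}$. They all hold, in all rounds, with probability at least $1-1/n$. The rest of the proof is deterministic.

**(ii) The induction.** Fix a profile $e$ as in statement 1. Define the reference weights
$$a_i^*=\theta\sqrt{\alpha_i/e_i}\in[0,1],\qquad A^*=\operatorname{diag}(a^*).$$
Put $U=sA^*MB$. Multiply (3) by $\alpha_i/e_i$, and apply Lemma 1(a) with the contraction $s\theta B$. This shows that, at all times,
$$s^2a_i^{*2}\sum_jb_j^2\sigma_{ij}^2+\ell_i(U)\le\alpha_i.\tag{10}$$
When $e_i=\infty$, the left side is zero.

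We claim that, initially and after every round,
$$a_i\ge a_i^*,\qquad s^2a_i^{*2}\sum_jb_j^2L_{ij}(Z)\le(1+\epsilon)\alpha_i\qquad\text{for all }i.\tag{11}$$
This holds initially, since $L_{ij}(0)\le1$ and $s^2n_2\le\alpha_i$. After the last round $s=1/\theta$, and (11) is statement 1.

Assume (11) at the start of a round. After $s$ is doubled, and until $Z$ is replaced,
$$s^2a_i^{*2}\sum_jb_j^2L_{ij}(Z)\le8\alpha_i.\tag{12}$$

**(iii) Step 1 respects the reference weights.** If $a_i<2a_i^*$, then (12) shows that the mean energy of movie $i$ is at most $32\alpha_i$. By (i), $a_i$ is then not halved. So $A\ge A^*$ after Step 1.

**(iv) The clipping bias is small at the reference weights.** Let $p_{ij}=\mathbb P(|t_{ij}-Z_{ij}|>h_{ij})$. Since $\mathbb E\psi_{ij}\ge p_{ij}\alpha_i\beta_j/\eta^2$, inequality (5) gives
$$\sum_jp_{ij}\beta_j\le128\eta^2,\qquad\sum_ip_{ij}\alpha_i\le128\eta^2.\tag{13}$$
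By Cauchy–Schwarz, $|M_{ij}-\bar M_{ij}|\le\sqrt{L_{ij}(Z)\,p_{ij}}$.

Put $\Delta=sA^*(M-\bar M)B$. A second use of Cauchy–Schwarz, with (12), gives for every vector $z$
$$\Big(\sum_j|\Delta_{ij}|\,|z_j|\Big)^2\le8\alpha_i\sum_jp_{ij}z_j^2.\tag{14}$$
Summing (14) over $i$ and using (13) bounds $\|\Delta\|$. After Step 3, we may also take $z_j=\sqrt{Q_{jj}}$ and use (8) and (13). The two results are
$$\|\Delta\|\le32\eta,\qquad|\Delta_iQ|\le32\cdot49\,\eta\sqrt{\alpha_i}/\lambda.\tag{15}$$
The first bound holds from the end of Step 1 onward. The bias may be large at the algorithm's own weights, but we never need to bound it there.

**(v) Step 3 respects the reference weights.** Let $E=sA^*(Z'-M)B$. From (7), (15) and (iii),
$$\|E\|\le34\eta\le\lambda.\tag{16}$$
From (4) and (12),
$$|E_i|\le(\sqrt{128}+\sqrt8)\sqrt{\alpha_i}\le15\sqrt{\alpha_i}.$$
Lemma 1(c) and (10) give $\ell_i(sA^*Z'B)\le17^2\alpha_i$.

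Suppose that, at some moment of Step 3, we have $A\ge A^*$ and $a_i<2a_i^*$. By Lemma 1(b),
$$\ell_i(sAZ'B)\le4\cdot17^2\alpha_i<1200\alpha_i.$$
So $a_i$ is not halved. By induction on the halvings, $A\ge A^*$ after Step 3.

**(vi) Step 4 restores the risk bound.** Let $Z^+$ be the new estimate, and let $\Gamma=A^*A^{-1}$, which is a contraction. We have
$$AZ^+B=AY'BQ+PAY'BQ^\perp,\qquad PAZ'BQ^\perp=0.$$
Therefore
$$sA^*(M-Z^+)B=UQ^\perp+\Delta Q-\Gamma\Xi Q-\Gamma P\,[sA(Y'-Z')B]\,Q^\perp.\tag{17}$$

The bracketed matrix has norm at most $3\eta$, by (6) and (7). By (15), (9) and (8), the $i$-th rows of the last three terms have total norm at most
$$(32+1+3)\cdot49\,\eta\sqrt{\alpha_i}/\lambda\le\tfrac\epsilon8\sqrt{\alpha_i}.$$

For the first term, write $U=\Gamma(sAZ'B)-E$. The definition of $Q$ and (16) give $\|UQ^\perp\|\le2\lambda$. By Lemma 1(d),
$$|U_iQ^\perp|^2\le(1+\epsilon/4)\,\ell_i(U).$$
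Adding the noise variances, and using (10) and the triangle inequality, we obtain
$$\Big(s^2a_i^{*2}\sum_jb_j^2L_{ij}(Z^+)\Big)^{1/2}\le\sqrt{(1+\epsilon/4)\alpha_i}+\tfrac\epsilon8\sqrt{\alpha_i}\le\sqrt{(1+\epsilon)\alpha_i}.$$
This proves (11), and hence statement 1.

Step 4 is symmetric in movies and customers. Parts (ii)–(vi) did not use the order in which the two sides are reweighted. So transposing them proves statement 2.

**(vii) Counting the halvings.** After the movie phase of Step 1, the total mean energy is at most $128\sum_i\alpha_i$. A customer that is then halved has mean energy above $32\beta_j$. The budgets of these customers sum to at most $4\sum_i\alpha_i$.

A customer halved in Step 3 has leverage above $300\beta_j$ just after its last halving, by Lemma 1(b). By the same lemma, later halvings of other customers cannot decrease this leverage. By Lemma 1(e), the final customer leverages sum to at most $1200\sum_i\alpha_i$. The budgets of these customers therefore also sum to at most $4\sum_i\alpha_i$.

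Summing over the rounds proves statement 3.

Finally, $e_i=\max(n_2,\alpha_i\theta^2)$ is always a profile, because $H\succeq I$ and $\mathbb Et_{ij}^2\le1$. Statement 1 then gives $a_i\ge2^{-T}$, and likewise $b_j\ge2^{-T}$. This proves statement 4. □

## 8. Comparison with the best kernel

### The oracle

Fix a precision $\rho\in(0,1)$. For a set $S$ of movies, define
$$R_i(S)=\min_{\xi\in\mathbb R^S}\Big\{\frac1{n_2}\sum_j\mathbb E\Big(t_{ij}-\sum_{l\in S}\xi_lt'_{lj}\Big)^2+\rho\,(1+|\xi|^2)\Big\},$$
where the $t'_{lj}$ are independent draws of the ratings.

Given a catalogue $\mathcal I$ of movies and $0<d\le n_1$, let $S$ contain each movie of $\mathcal I$ independently with probability $d/n_1$. The **oracle risk** is $R_i^{\mathcal I}=\mathbb ER_i(S)$. For the full catalogue, the oracle sees $d$ ratings per customer on average.

- The term in $\rho$ amounts to adding noise of variance $\rho$ to every rating. If all variances are at least $\sigma^2$, the choice $\rho=\epsilon\sigma^2$ changes the risk by a factor of at most $1+\epsilon$.
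- On these ratings, $R_i^{\mathcal I}$ is a lower bound for kernel ridge regression with **every** movie kernel. This covers the square-loss Hilbert–Schmidt estimator of Abernethy et al. with any movie kernel and the Dirac customer kernel.
- The bound is attained by the kernel $MM^\top/n_2$ with a suitable diagonal ridge.

Write $\nu_i=\sum_j\sigma_{ij}^2+n_2\rho$, so that $R_i^{\mathcal I}\ge\nu_i/n_2$. Let $k(\mathcal I)\le|\mathcal I|$ be the number of movies $i\in\mathcal I$ with $R_i^{\mathcal I}>(1+\epsilon/2)\nu_i/n_2$. These are the movies that the oracle itself cannot predict at the noise level.

**Theorem 2.** In the setting of Section 4, let $\pi$ be uniform. Let $\epsilon,\delta\in(0,1]$ and $T=\lceil\log_4(1/\rho)\rceil$, and suppose
$$N\ge C\,\frac{d\,T\log(nT)}{\delta\,\epsilon^5}\Big(n_2+\frac{Tn_1}\delta\Big).$$
With parameters depending only on $n_1,n_2,d,\epsilon,\delta,\rho$, the algorithm returns $\hat M$ and a set $J$ of customers. With probability at least $1-1/n$, we have $|J|\le\delta n_2$ and, simultaneously for every catalogue $\mathcal I$,
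$$\frac1{n_2}\sum_{j\notin J}L_{ij}(\hat M)\le(1+3\epsilon)\,R_i^{\mathcal I}$$
for all but at most $\delta\,k(\mathcal I)$ movies $i\in\mathcal I$.

The risks may differ by many orders of magnitude from one movie to another. A catalogue that the oracle predicts at the noise level has no exceptional movie, however small it is and whatever the other movies do.

### Proof

Put $q=d/n_1$, and apply Theorem 1 with
$$\alpha_i=\alpha=\frac{8q}{\delta\epsilon^2},\qquad\beta_j=\frac{8Tn_1\alpha}{\delta n_2},\qquad\theta^2=\frac{n_2\rho}\alpha.$$
Its hypotheses hold. Let $J=\{j:b_j<1\}$. Statement 3 gives $|J|\le\delta n_2$.

Since $(1+\epsilon)^2\le1+3\epsilon$, it remains to find, for each $\mathcal I$, a profile $e\ge n_2\rho$ such that
$$e_i\le(1+\epsilon)\,n_2R_i^{\mathcal I}\tag{18}$$
for all but $\delta k(\mathcal I)$ movies of $\mathcal I$.

**The profile.** Set $e_l=\infty$ outside $\mathcal I$. On $\mathcal I$, solve
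$$e_i=\nu_i+v_i,\qquad v_i=M_iH^{-1}M_i^\top,$$
with $H$ as in (3). A solution exists by Brouwer's theorem on the box $\prod_i[\nu_i,\nu_i+|M_i|^2]$. It is a profile, and $e\ge n_2\rho$.

Let $\mathcal H=\{i\in\mathcal I:v_i>\epsilon\nu_i\}$. For $i\in\mathcal I\setminus\mathcal H$ we have $e_i\le(1+\epsilon)\nu_i$, so (18) holds.

**A small sample spans little of $\mathcal H$.** For $l\in\mathcal H$, define the unit vector $w_l=H^{-1/2}M_l^\top/\sqrt{v_l}$. Since $v_l/e_l\ge\epsilon/2$, the definition of $H$ gives
$$\sum_{l\in\mathcal H}w_lw_l^\top\preceq\frac2{\alpha\epsilon}I.$$
Let $\Pi$ project onto the span of $\{w_l:l\in S\cap\mathcal H\}$, and put $\omega_i=\mathbb E|\Pi w_i|^2$. Taking the trace against $\Pi$ gives
$$\sum_{i\in\mathcal H}\omega_i\le\frac2{\alpha\epsilon}\,q|\mathcal H|=\frac{\delta\epsilon}4|\mathcal H|.\tag{19}$$

**A lower bound on the oracle risk.** By (1),
$$n_2R_i(S)=\nu_i+\max_{z\ne0}\frac{(M_iz)^2}{|z|^2+\sum_{l\in S}(M_lz)^2/\nu_l}.$$
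Fix $i\in\mathcal H$ and condition on $S\cap\mathcal H$. If $\Pi^\perp w_i\ne0$, take
$$z=H^{-1/2}\Pi^\perp w_i/|\Pi^\perp w_i|.$$
The numerator equals $v_i|\Pi^\perp w_i|^2$, and $M_lz=0$ for every $l\in S\cap\mathcal H$.

For $l\in\mathcal I\setminus\mathcal H$ we have $e_l\le2\nu_l$, so $q/\nu_l\le\alpha/e_l$. The conditional mean of the denominator is therefore at most $z^\top Hz=1$. By Jensen's inequality, the conditional mean of the maximum is at least $v_i|\Pi^\perp w_i|^2$. This is also true when $\Pi^\perp w_i=0$. Hence
$$n_2R_i^{\mathcal I}\ge\nu_i+(1-\omega_i)v_i.\tag{20}$$

**The exceptions.** By (19), at most $\delta|\mathcal H|/2$ movies of $\mathcal H$ have $\omega_i>\epsilon/2$. Every other movie of $\mathcal H$ satisfies (18), by (20).

These other movies also satisfy $n_2R_i^{\mathcal I}>(1+\epsilon/2)\nu_i$, and there are at least $|\mathcal H|/2$ of them. So $k(\mathcal I)\ge|\mathcal H|/2$, and there are at most $\delta k(\mathcal I)$ exceptions. □

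## 9. A family of examples

Sampling is uniform in this section. We keep the assumptions of Section 4, and the numerical parameters in each corollary are given to the algorithm.

### Hidden attributes

**Corollary 1.** Let $M_{ij}=\langle x_i,Fy_j\rangle$, where $x_i$ and $y_j$ are unobserved points in the unit balls of two Hilbert spaces and $\|F\|\le1$. Suppose $\sigma_{ij}\le\sigma$. Let $K$ and $G$ be the Gram matrices of the $x_i$ and the $y_j$. Suppose $\mu,d_\mu>0$ satisfy
$$n_1\big[K(K+n_1\mu I)^{-1}\big]_{ii}\le d_\mu,\qquad n_2\big[G(G+n_2\mu I)^{-1}\big]_{jj}\le d_\mu\qquad\text{for all }i,j.$$
Put $r=\sigma^2+\mu d_\mu$ and $T=\max(1,\lceil\log_4(1/r)\rceil)$. If
$$N\ge C\epsilon^{-3}\,T\log(nT)\,nr/\mu,$$
then, with probability at least $1-1/n$, every movie and every customer has average risk at most $(1+\epsilon)r$.

**Proof.** Take $\alpha_i=r/(\mu n_1)$, $\beta_j=r/(\mu n_2)$ and $\theta^2=n_1n_2\mu$. Since $MM^\top\preceq n_2K$, operator monotonicity gives $\ell_i(M/\theta)\le d_\mu/n_1$. So $e_i=\alpha_i\theta^2=n_2r$ is a profile. Likewise, $f_j=\beta_j\theta^2=n_1r$ is a profile. Theorem 1 shows that all weights equal 1, and gives the risk bound. □

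### Structured blocks in an arbitrary matrix

Call a set of rows **$(\tau,\kappa)$-spread** if they can be multiplied by factors in $[1/\kappa,1]$ so that the matrix they form has all ordinary leverage scores at most $\tau$. These scores are the diagonal entries of the projection onto its column space. Define spread sets of columns in the same way.

**Corollary 2.** Suppose the ratings are noiseless. Let $\tau,\zeta,\delta\in(0,1]$, $\kappa\ge1$ and $T=\lceil\log_4(2n\kappa^4/\zeta^2)\rceil$. Each statement below holds with probability at least $1-1/n$.

1. If $N\ge C\tau n_1n_2\,T\log(nT)$, then $|\hat M_{ij}-M_{ij}|\le\zeta$ whenever $i$ lies in a spread set of rows and $j$ lies in a spread set of columns.
2. If $N\ge C\tau n_1(n_2+Tn_1/\delta)\,T\log(nT)$, then $|\hat M_{ij}-M_{ij}|\le\zeta$ whenever $i$ lies in a spread set of rows and $j$ lies outside a returned set of at most $\delta n_2$ columns.

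**Proof.** Take $\epsilon=1$, $\alpha_i=\tau$ and $\theta^2=\zeta^2/(2\tau\kappa^4)$. For a spread set with factors $g_i$, put $e_i=\tau\theta^2/g_i^2$ on the set and $e_i=\infty$ elsewhere. This is a profile, because ridge leverage is at most ordinary leverage. By Theorem 1,
$$b_j^2(\hat M_{ij}-M_{ij})^2\le\zeta^2/\kappa^2$$
for every $i$ in the set.

For the first statement, take $\beta_j=\tau$. The analogous customer profile gives $b_j\ge1/\kappa$. For the second, take $\beta_j=8Tn_1\tau/(\delta n_2)$ and use statement 3 of Theorem 1. □

Neither the sets nor the factors need to be known. For instance, let 1% of the rows form an incoherent matrix of rank $r$, and let the other 99% be arbitrary bounded rows fixed before sampling. Then $\tau=O(r/n_1)$. Every structured row is recovered on 99% of the columns from $rn\operatorname{polylog}(n/\zeta)$ ratings.

### The discount cannot be dropped

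**Proposition 2.** Let $n_1,n_2\ge2$, $1\le N\le n_1n_2/10$ and $\zeta\in(0,1]$. Take the budgets $\alpha_i=2/(n_1-1)$ and $\beta_j=2/(n_2-1)$. For every estimator, there is a rank-one instance with Gaussian noise such that:

- it has a movie profile and a customer profile that are both bounded by $n\zeta^2$;
- $L_{11}(\hat M)\ge1/(144N)$ with probability at least $1/3$.

**Proof.** For $w\in\{1,\,1+1/(2\sqrt N)\}$ and $i,j\ge2$, set
$$M_{11}=\frac1{2w},\qquad M_{1j}=M_{i1}=\frac\zeta2,\qquad M_{ij}=\frac{w\zeta^2}2.$$
Add Gaussian noise of standard deviation $\zeta^2/2$, and put $\nu=n_2\zeta^4/4$.

Take $e_1=2\nu/\zeta^2$, and $e_i=2\nu$ for $i\ge2$. Rows $2,\dots,n_1$ all equal $w\zeta M_1$, so $H\succeq I+M_2^\top M_2/\nu$. Hence $M_2H^{-1}M_2^\top\le\nu$ and $M_1H^{-1}M_1^\top\le\nu/\zeta^2$. So $e$ is a profile. The customers are symmetric.

The pair $(1,1)$ is sampled with probability at most $0.1$. If it is not sampled, then given the sampled pairs, the two rating vectors are Gaussian with means at most half a standard deviation apart. The total variation distance between the two samples is thus at most $0.3$.

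The two values of $M_{11}$ differ by at least $1/(6\sqrt N)$. For one of them, the estimator errs by at least half this gap with probability at least $0.35$. □

## 10. Conclusion

### What was shown

- For ratings with bounded second moments and uniform sampling, the best movie kernel can be matched without attributes on most movies and customers.
- For fixed $\epsilon$ and $\delta$, this takes $d(n_1+n_2)$ ratings, up to logarithms of the size and the precision. This is the order of the number of parameters in a rank-$d$ matrix.
- Unpredictable movies, even when they form a large majority, do not prevent a self-predicting group of movies from being learned accurately on most customers.

### Future work

- The powers of $1/\epsilon$ and $1/\delta$ and the numerical constants have not been optimized, and the algorithm has not been tested on data.
- Fresh batches cost a factor $T$. For noiseless incoherent matrices, trace norm minimization avoids it.
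- We do not know whether the exceptional movies in Theorem 2 can be removed in polynomial time.
- The sampling distribution must be known, and observed attributes are not used. Predicting movies that have no ratings would require a comparison principle for non-diagonal weights.
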